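# Straight-Through Training of 1-Bit Weights Attains the Full-Precision Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that networks with weights in $\{-1,+1\}$ follow the same scaling law as full-precision networks. Daliri, Song and Yang asked for a theory of this behavior. We prove it for a 1-bit layer trained over fixed nonlinear features with spectral exponent $a\in(1,2]$, assuming noisy labels and a least-eigenvalue condition. The algorithm is unmodified one-pass straight-through SGD whose learning rate decays to zero. With $N$ weights and $D$ samples, its last iterate matches the test loss of the best real weights in $[-1,1]$, down to a floor of
$$\widetilde O\big(N^{-a}+D^{-a/(a+1)}\big).$$
For random neurons, including ReLU neurons on the sphere, this rate is minimax optimal up to logarithms, even among models of any architecture with $N$ parameters of logarithmic precision. With a constant learning rate the same algorithm can stall at loss about $1/N$, and the range $a\le 2$ cannot be enlarged. The proof shows that learning-rate decay performs discrepancy rounding: weights freeze in stages, and those still moving cancel the error of those that have frozen.

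## 1 Introduction

The cost of serving a large model depends heavily on the number of bits in its weights. Post-training quantization rounds a finished model, while quantization-aware training rounds the weights in every forward pass. In its most extreme form, quantization-aware training keeps only signs and updates them with the straight-through estimator (STE) [BLC13, CBD15]. Language models trained this way appear to follow power laws much like those of full-precision models [KMH+20, WMD+23].

Daliri, Song and Yang [DSY24] proposed to explain this observation mathematically. For a two-layer network on a fixed sample, they state a training loss bound of order $N^{-1/4}$ in the number of parameters. They also bound the distance to the full-precision predictor by making the output scale small. The question behind their work remains:

> *Does the test loss of trained 1-bit weights decay with the same exponents as in full precision?*

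There is a reason to doubt it. If each of $N$ weights contributes order $1/N$ to the output, then rounding the weights independently typically adds squared error of order $1/N$. Real weights can reach $N^{-a}$ with $a>1$. To match them, the rounding errors must cancel far better than random signs do. The STE contains no explicit mechanism for such cancellation.

In Section 4 we show that a decaying learning rate provides the mechanism. Theorem 4.3 compares the final sign vector with the best real weights in the same range, for an arbitrary regression target. It requires no averaging of iterates, no extra width and no separate rounding step. From zero initialization, the bound holds for every initial learning rate.

In Section 5 we derive the scaling law in parameters, data and compute, and prove matching lower bounds that apply to full-precision models. For two-layer ReLU networks on $\mathbb S^d$ the width exponent is $1+3/d$. Section 6 shows that both the decay and the restriction $a\le2$ are needed.

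We train one layer over fixed features, as is usual in the theory of scaling laws. This differs from [DSY24], where the trained weights lie inside the activation. We cover deep 1-bit networks through layerwise distillation, and make no claim about end-to-end backpropagation.

## 2 Related Work

**Theory of Straight-Through Training.** Li et al. [LDX+17] obtain an error floor proportional to the grid spacing for averaged latent weights. Eamaz [Eam27] bounds the time-averaged excess training loss of the deployed weights by order $K^{-2}$ for $K+1$ levels. This floor does not vanish for two levels. Eamaz [Eam26] also derives a kernel description of wide low-bit networks. Jeong, Xin and Yin [JXY25] recover a planted binary network from Gaussian inputs. These works do not determine test-loss exponents in model size. We use the known relation between the STE and dual averaging [BWL19, DYS+21]. Oscillation and deliberate freezing of weights were studied empirically in [NFBB22].

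**Scaling Laws.** Power-law feature models explain many full-precision scaling laws [Bac17b, LWK+24, PPXP24]. Zhang, Tang, Liang and Zou [ZTLZ26] extend them to low precision by treating quantization as unbiased noise, which leaves an additive error in their bounds. Deterministic signs are outside that model, and our result relies on the correlations between their errors.

**Discrepancy and Quantization.** Fixing a constant fraction of signs at a time is the partial coloring method [Spe85, LM15]. DiscQuant [CBH+25] applies it to post-training quantization under power-law spectra. Güntürk and Li [GL23] construct 1-bit approximants by noise shaping. Those algorithms are designed to round, whereas we show that SGD rounds in a similar way unaided. Our loss estimate adapts the smoothing inequality for subgradient flows [Bre73, Gul91] and the comparison of discrete schemes for monotone operators [Kob75].

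## 3 Preliminary

### 3.1 Quantization

A latent vector $\theta\in\mathbb R^N$ is deployed as $\mathrm{sign}(\theta)\in\{-1,+1\}^N$, with $\mathrm{sign}(0)=1$. All weights share one scale $\gamma=\kappa/N$, where $\kappa>0$ is a fixed constant.

### 3.2 Problem Setup

**Data Points.** The samples $(x_t,y_t)$, $0\le t<D$, are independent copies of $(x,y)$. Put $f(x)=\mathbb E[y\mid x]$. Norms and inner products of functions are taken in $L^2$ of the law of $x$.

**Model.** Given features $\phi_1,\dots,\phi_N$, the predictor and its excess test loss are
$$F_w=\gamma\sum_{j=1}^Nw_j\phi_j,\qquad \mathcal L(w)=\|F_w-f\|^2 .$$
The features may be the last hidden layer of any network, trained or random. Let $\lambda$ be the least eigenvalue of the Gram matrix $(\langle\phi_i,\phi_j\rangle)_{i,j}$.

**Assumption 3.1.** There are constants $Y,\sigma,A>0$ and $a\in(1,2]$ such that:

- **(A1)** $|\phi_j|\le1$, $|y|\le Y$ and $\mathrm{Var}(y\mid x)\ge\sigma^2$ almost surely.
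- **(A2)** For every integer $k\ge1$ there is a subspace $V_k\subset L^2$ of dimension at most $k$ with $\mathrm{dist}(\phi_j,V_k)^2\le Ak^{1-a}$ for all $j$.

Condition (A2) is eigenvalue decay $k^{-a}$, imposed uniformly over the neurons. We assume no relation between $f$ and the features.

**Training and the STE.** For $0\le t<D$, set
$$s_t=\mathrm{sign}(\theta_t),\qquad e_t=F_{s_t}(x_t)-y_t,\qquad \theta_{t+1,j}=\theta_{t,j}-\eta_te_t\phi_j(x_t),\tag{1}$$
with $\eta_t=\eta(1-t/D)^q$ and $\eta>0$. The output is $s_D=\mathrm{sign}(\theta_D)$. Training costs $O(ND)$ operations and feature evaluations.

### 3.3 The Full-Precision Benchmark

For $N,D\ge2$, write
$$\mathcal L_*=\min_{w\in[-1,1]^N}\mathcal L(w),\qquad \varepsilon=N^{-a}+D^{-a/(a+1)},\qquad \ell=\log(ND).$$
The benchmark $\mathcal L_*$ allows unlimited precision and unlimited data. The constants $c,C$ and those in $\lesssim$ depend only on $a,A,\sigma,Y,\kappa$. A tilde hides powers of $\ell$.

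## 4 Freezing Behavior and Training Convergence

### 4.1 Freezing of Weights

Call a weight *active* if its latent value is within a fixed multiple of the sum of the remaining learning rates from zero. An inactive weight never changes sign again. We divide training into blocks on which the learning rate changes by a constant factor. A block of $B$ samples that starts with $n$ active weights has *effective dimension*
$$k\asymp1+(n^2B/N^2)^{1/(a+1)}.$$

**Lemma 4.1** (Freezing, informal version of Lemma B.1). *If $n$ exceeds a large multiple of $k$, then in expectation a constant fraction of the active weights freezes within $O(\ell)$ blocks.*

*Proof sketch.* For most weights to stay active, the drift must cancel the sampling noise in almost all of their directions. By (A2), it can do so in only $O(k)$ directions.

### 4.2 Training Convergence

The loss of $s_t$ may be large while many weights oscillate. We therefore follow a fractional vector that agrees with all the frozen signs.

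**Lemma 4.2** (Cost of a block, informal version of Lemma C.2). *The expected loss of this fractional vector grows by $O(k/B)$ in each block.*

*Proof sketch.* The STE is a stochastic subgradient method for a convex function on $L^2$ whose subgradients are the residuals $F_s-f$. It stays close to the proximal point method, along which the residual norm never increases.

**Theorem 4.3** (Main theorem). *Under Assumption 3.1 there are constants $C_0,C$ with the following property. If*
$$q\ge C_0\ell^2,\qquad \lambda\ge C_0q^2\varepsilon,\qquad \|\theta_0\|_\infty\le\eta D\varepsilon,$$
*then the last iterate of (1) satisfies*
$$\sqrt{\mathbb E\,\mathcal L(s_D)}\;\le\;\sqrt{\mathcal L_*}+Cq\sqrt{N^{-a}+D^{-a/(a+1)}} .$$

*Proof sketch.* Lemma 4.1 keeps the number of active weights at order at most $1+\hat n$, where $\hat n=(B/N^2)^{1/(a-1)}$. While $1\le\hat n\le N$, Lemma 4.2 charges $\hat n^{2-a}/N^2\le N^{-a}$ per block. Eventually only $O(1)$ weights are active. Appendix D gives the full proof.

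Some condition on $\lambda$ is needed, since identical features started from zero keep identical signs. Corollary 5.3 verifies our condition for random ReLU neurons.

**Extension to Deep Networks.** Consider a teacher with an embedding $(\phi^0_j)_{j\le N}$ and layers
$$\phi^l_i=\rho(F^l_i),\qquad F^l_i=\gamma\sum_jW^l_{ij}\phi_j^{l-1},\qquad l=1,\dots,L.$$
Here $|W^l_{ij}|\le1$, and $\rho:\mathbb R\to[-1,1]$ is 1-Lipschitz. Train each row by (1), using the teacher's features $\phi^{l-1}$ and the label $F_i^l(x)$ plus an independent random sign. Let $\hat\phi^l$ be the layers of the network in which every $W^l$ is replaced by the learned signs.

**Corollary 4.4.** *If the hypotheses of Theorem 4.3 hold for $\phi^0,\dots,\phi^{L-1}$, then for every $i$,*
$$\big(\mathbb E\|\hat\phi_i^L-\phi^L_i\|^2\big)^{1/2}\le C(1+\kappa+\dots+\kappa^{L-1})\,q\sqrt\varepsilon .$$

*Proof.* Each row has $\mathcal L_*=0$. Let $\delta_l$ be the largest root mean square error of a neuron in layer $l$. Theorem 4.3 and Minkowski's inequality give $\delta_l\le\kappa\delta_{l-1}+Cq\sqrt\varepsilon$, and $\delta_0=0$. ∎

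## 5 Generalization Similarity and the Scaling Law

From now on in the main text, $q=C_0\ell^2$.

### 5.1 Generalization Similarity

The similarity sought in [DSY24] holds in our model at a fixed output scale.

**Corollary 5.1.** *Let $w_*$ attain $\mathcal L_*$. Under the hypotheses of Theorem 4.3,*
$$\mathbb E\|F_{s_D}-F_{w_*}\|^2\lesssim\ell^2\sqrt{\varepsilon\mathcal L_*}+\ell^4\varepsilon.$$
*Moreover, $\mathbb E\mathcal L(s_D)/\mathcal L_*\to1$ whenever $\ell^4\varepsilon=o(\mathcal L_*)$.*

*Proof.* The function $F_{w_*}$ is the projection of $f$ onto a convex set containing $F_{s_D}$. Hence $\|F_{s_D}-F_{w_*}\|^2\le\mathcal L(s_D)-\mathcal L_*$. Now square the bound of Theorem 4.3. ∎

### 5.2 Scaling Law

Draw the features independently from a family $(\phi_v)_{v\sim\mu}$ with $|\phi_v|\le1$. Assume that (A2) holds for all $v$, and that the $k$-th eigenvalue of $\int\phi_v\otimes\phi_v\,d\mu$ is at least $k^{-a}/A$ for every $k$. The targets are the infinitely wide networks
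$$\mathcal F=\Big\{\int w(v)\phi_v\,d\mu(v):|w|\le\tfrac12\Big\}.$$
Labels lie in $\{-1,+1\}$ and have conditional mean $f\in\mathcal F$, so (A1) holds. Take $\kappa=4$ and $\theta_0=0$.

**Theorem 5.2** (Scaling law for 1-bit weights).

- *Part 1. With probability at least $1-2/N$ over the neurons, $\sup_{f\in\mathcal F}\mathcal L_*\lesssim N^{-a}\log^4N$. On this event, if $\lambda\ge C_0q^2\varepsilon$, then*
$$\sup_{f\in\mathcal F}\mathbb E\,\mathcal L(s_D)\lesssim\ell^4\big(N^{-a}+D^{-a/(a+1)}\big).$$
- *Part 2. Suppose a learner sees $D$ samples and outputs $\hat f$ from a fixed set of at most $2^{\mathsf bN}$ functions, where $\mathsf b\ge1$. Then*
$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2\gtrsim(\mathsf bN)^{-a}+D^{-a/(a+1)}.$$
*The same bound holds with $\mathsf b=1$ if $\hat f$ lies in a fixed subspace of dimension $N$.*

The proof is in Appendix E. Part 2 covers every architecture with $N$ parameters of $\mathsf b$ bits, including deep networks that learn their features. It also covers unrestricted real weights on any $N$ fixed features.

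**Corollary 5.3** (ReLU networks). *Fix $d\ge5$. Let $x$ and $v$ be uniform on $\mathbb S^d$, let $\phi_v(x)=\max\{\langle v,x\rangle,0\}$, and put $a=1+3/d$. Suppose $N^{12/d}\le D\le N^{10}$. With probability tending to one over the neurons,*
$$\sup_{f\in\mathcal F}\mathbb E\,\mathcal L(s_D)=\widetilde\Theta\big(N^{-a}+D^{-a/(a+1)}\big).$$

For compute $\mathsf C=ND$, the choice $D\asymp N^{a+1}$ gives loss $\widetilde\Theta(\mathsf C^{-a/(a+2)})$. By Part 2, no allocation of $N$ and $D$ gives a better exponent at polylogarithmic precision.

## 6 Sharpness

**Proposition 6.1** (The decay is needed). *Fix $a\in(1,2]$, and let $D=2\lceil N^{a+1}\rceil$ and $\theta_0=0$. For large $N$ there is a problem on which Theorem 4.3 gives loss $\widetilde O(N^{-a})$, but every constant learning rate gives*
$$\frac2D\sum_{D/2\le t<D}\mathbb E\,\mathcal L(s_t)=\widetilde\Omega(1/N).$$

The proof is in Appendix F.

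**Proposition 6.2** (The exponent cannot exceed two). *For ReLU neurons on $\mathbb S^d$, fixed $\kappa$ and $N\ge2\kappa$, some $f\in\mathcal F$ satisfies $\mathcal L(s)\ge c_d\kappa^2N^{-2}$ for every $s\in\{-1,+1\}^N$.*

*Proof.* All neurons have the same mean $m_0>0$, and the constant functions $0$ and $\gamma m_0$ belong to $\mathcal F$. The mean of $F_s$ lies in $\gamma m_0(N+2\mathbb Z)$. One of the two constants is at distance $\gamma m_0$ from this set. ∎

For $d\le2$ we have $a=1+3/d>2$, and real weights achieve $\widetilde O(N^{-a})$ [Bac17b]. At a fixed scale, the two scaling laws can therefore separate beyond $a=2$.

## 7 Conclusion

For a layer trained over nondegenerate power-law features with $1<a\le2$, one bit per deployed weight preserves the exponents in parameters, data and compute. Ordinary straight-through SGD finds the required signs when its learning rate decays. The main open cases are end-to-end training of hidden layers, cross-entropy loss, and schedules with a fixed power $q$.

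---

# Appendix

**Roadmap.** Appendix A defines blocks and active weights. Appendix B proves that weights freeze, Appendix C bounds the loss, and Appendix D combines the two. These four sections assume the hypotheses of Theorem 4.3, with $C_0$ chosen last. Appendix E proves Theorem 5.2 and Corollary 5.3, and Appendix F proves Proposition 6.1.

## A Blocks and Active Weights

Put $R=\kappa+Y$, $r_t=F_{s_t}-f$ and $\Phi^*h=(\langle\phi_j,h\rangle)_{j\le N}$. Then $|e_t|\le R$, and $\|F_w-f\|\le R$ for $w\in[-1,1]^N$. Conditionally on the first $t$ samples, every $h\in L^2$ satisfies
$$\mathbb E_t[e_th(x_t)]=\langle r_t,h\rangle,\qquad \sigma^2\|h\|^2\le\mathrm{Var}_t(e_th(x_t))\le R^2\|h\|^2.\tag{2}$$
The lower bound follows by conditioning further on $x_t$.

Set $t_0=0$, $B_b=\lfloor(D-t_b)/q\rfloor$ and $t_{b+1}=t_b+B_b$. We use only blocks with $B_b\ge4$. Write
$$\bar\eta_b=\eta_{t_b},\qquad\tau_b=\sum_{t_b\le t<t_{b+1}}\eta_t,\qquad T_b=\sum_{t_b\le t<D}\eta_t .$$
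With $u=D-t_b$, we have $1/(2q)\le B_b/u\le1/q$ and $\sum_{i\le u}(i/u)^q\le1+u/q$. Consequently,
$$\begin{gathered}\bar\eta_b/4\le\bar\eta_{b+1}\le e^{-1/2}\bar\eta_b,\qquad B_b/2\le B_{b+1}\le B_b,\\ \bar\eta_bB_b/4\le\tau_b\le T_b\le3\bar\eta_bB_b.\end{gathered}\tag{3}$$

The active set is $I_b=\{j:|\theta_{t_b,j}|\le2RT_b\}$, and $n_b=|I_b|$. Step $t$ moves a coordinate by at most $R\eta_t$. Hence $I_{b+1}\subset I_b$, and coordinates outside $I_b$ keep their signs until the end. Define
$$k_b=\max\big\{1,\lceil(n_b^2B_b/N^2)^{1/(a+1)}\rceil\big\}.$$
Then $k_b$ is nonincreasing, $k_b\le B_b$, and
$$n_b^2B_b/N^2\le k_b^{a+1}.\tag{4}$$

## B Freezing

We use two published inequalities.

- **Matrix Chernoff [Tro12].** Suppose independent positive semidefinite $m\times m$ matrices have norms at most $L$ and their expectations sum to the identity. Then their sum has norm above $2$ with probability at most $m(e/4)^{1/L}$.
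- **Self-normalized tail bound [BT08, Theorem 2.1].** For square-integrable martingale differences $X_t$ and $u,v>0$,
$$\Pr\Big[\big|\textstyle\sum X_t\big|\ge u,\ \sum(X_t^2+\mathbb E_tX_t^2)\le v\Big]\le2e^{-u^2/(2v)}.$$

**Lemma B.1.** *There are constants $M,C_1\ge1$ and $c_1>0$ such that the following holds with $J=\lceil C_1\ell\rceil$. If $B_{b+J}\ge4$, then on the event $\{n_b\ge Mk_b,\ \lambda B_b\ge C_1\ell k_b\}$,*
$$\mathbb E_{t_b}[n_{b+J}]\le(1-c_1)n_b.$$

*Proof.* Condition on the past at time $t_b$, and drop the subscript from $n_b,B_b,k_b,I_b$. We will choose a small $\beta>0$, then a large integer $M$, and then $C_1$. Put $m=Mk$ and $p_0=\sigma^4/(132R^4)$.

Fix $\Gamma\subset I$ with $|\Gamma|=m$. We show that, with probability at least $p_0$, more than $\beta m$ elements of $\Gamma$ lie outside $I_{b+J}$. The set $I$ contains at least $n/(2m)$ disjoint such groups, so this proves the lemma with $c_1=p_0\beta/2$.

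**Step 1: the noise is large.** For $S\subset\Gamma$, let $H_S=\mathrm{span}\{\phi_j:j\in S\}$. Write $\Pi_U$ for the orthogonal projection onto a subspace $U$. Let $z(x)\in H_\Gamma$ represent evaluation at $x$, so that $\langle z(x),h\rangle=h(x)$ for $h\in H_\Gamma$. Then $\mathbb E[z\otimes z]$ is the identity on $H_\Gamma$, and $\|z(x)\|^2\le m/\lambda$.

All sums over $t$ below range over $t_b\le t<t_{b+J}$. Let $\nu^2=\sum\eta_t^2\ge\bar\eta_b^2B/16$, and set
$$W=\sum\delta_t,\qquad\delta_t=\frac{\eta_t}\nu\big(e_tz(x_t)-\Pi_{H_\Gamma}r_t\big).$$
By (2), the $\delta_t$ are martingale differences with
$$\sigma^2m\,\eta_t^2/\nu^2\le\mathbb E_t\|\delta_t\|^2\le R^2m\,\eta_t^2/\nu^2.$$
Also $\|\delta_t\|^2\le64R^2m/(\lambda B)\le R^2$ once $C_1\ge64M$. Summing the elementary inequality
$$\|g+\delta\|^4\le\|g\|^4+4\|g\|^2\langle g,\delta\rangle+8\|g\|^2\|\delta\|^2+3\|\delta\|^4$$
along the martingale gives $\mathbb E\|W\|^4\le11R^4m^2$. The Paley–Zygmund inequality now yields
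$$\Pr\big[\|W\|^2\ge\sigma^2m/2\big]\ge3p_0.\tag{5}$$

**Step 2: the noise is spread out.** Let $\mathcal E$ be the event $\|\nu^{-2}\sum\eta_t^2\,z(x_t)\otimes z(x_t)\|\le2$. Each summand has norm at most $16m/(\lambda B)\le16M/(C_1\ell)$. By matrix Chernoff, $\Pr[\mathcal E^c]\le p_0$ for large $C_1$.

For a unit vector $h\in H_\Gamma$, put $X_t=\langle h,\delta_t\rangle$. Then $\sum\mathbb E_tX_t^2\le R^2$, and $\sum X_t^2\le6R^2$ on $\mathcal E$. Therefore
$$\Pr\big[\mathcal E,\ \langle h,W\rangle\ge\sigma\sqrt m/4\big]\le2\exp\big(-\sigma^2m/(224R^2)\big).\tag{6}$$

**Step 3: the drift is nearly low-dimensional.** Let
$$\Delta=\frac\gamma\nu\sum_{j\in I}\Big(\sum_t\eta_ts_{t,j}\Big)\phi_j .$$
Whatever the signs are, each coefficient has size at most $\gamma T_b/\nu\le12\kappa\sqrt B/N$.

Write $\phi_j^\perp=\phi_j-\Pi_{V_k}\phi_j$. The operator $\sum_{j\in I}\phi_j^\perp\otimes\phi_j^\perp$ has trace at most $nAk^{1-a}$, so its $(k+1)$-st eigenvalue is at most $nAk^{-a}$. Let $V$ be spanned by $V_k$ and the top $k$ eigenvectors of this operator. Then $\dim V\le2k$, and (4) gives
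$$\mathrm{dist}(\Delta,V)^2\lesssim\frac{nB}{N^2}\cdot nk^{-a}\le k.\tag{7}$$

The signs outside $I$ are constant, and the features in $\Gamma$ are linearly independent. Hence there is $\bar g\in H_\Gamma$, determined at time $t_b$, with
$$\theta_{t_{b+J},j}=-\nu\langle\phi_j,W+\Delta-\bar g\rangle\qquad(j\in\Gamma).$$

**Step 4: the drift cannot cancel the noise.** For $S\subset\Gamma$ with $|S|\ge(1-\beta)m$, put $U_S=H_S\cap V^\perp$. Let $E_S$ be spanned by $\bar g$ and the orthogonal complement of $U_S$ in $H_\Gamma$. These subspaces are determined at time $t_b$, and
$$\dim E_S\le\beta m+2k+1\le(\beta+3/M)m.$$

Suppose $S\subset I_{b+J}$. By (3) and $\lambda\ge N^{-2}$,
$$\|\Pi_{H_S}(W+\Delta-\bar g)\|^2\le\frac{m(2RT_{b+J})^2}{\lambda\nu^2}\le CN^3De^{-J}\le1$$
for large $C_1$. Together with (7), this gives
$$\mathrm{dist}(W,E_S)\le\|\Pi_{U_S}(W-\bar g)\|\le1+C\sqrt k\le\sigma\sqrt m/5$$
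for large $M$. On the event in (5), it follows that $\|\Pi_{E_S}W\|\ge\sigma\sqrt m/2$. Then $\langle h,W\rangle\ge\sigma\sqrt m/4$ for some $h$ in a fixed $\frac12$-net of the unit sphere of $E_S$.

The nets for all $S$ together contain at most $(e/\beta)^{\beta m}5^{(\beta+3/M)m}$ points. Choose $\beta$ small and $M$ large, so that this number times the right side of (6) is at most $p_0$ for all $m\ge M$. With probability at least $3p_0-p_0-p_0$, no such $S$ lies in $I_{b+J}$. ∎

## C Training Dynamic

### C.1 A Reference Run

For $w\in[-1,1]^N$, define $\mathrm{gap}(\theta,w)=\|\theta\|_1-\langle\theta,w\rangle\ge0$. It vanishes exactly when $w\in\partial\|\cdot\|_1(\theta)$.

Fix a block $b$. Write $\theta=\theta_{t_b}$, $B=B_b$ and $\tau=\tau_b$, and index the steps of the block by $i=0,\dots,B-1$. Starting from $\vartheta_0=\theta$, let $p_i$ be the least-norm minimizer of
$$\frac{\eta_i}{2\gamma}\mathcal L(p)-\langle\vartheta_i,p\rangle\qquad\text{over }p\in[-1,1]^N,$$
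and put
$$v_i=F_{p_i}-f,\qquad\vartheta_{i+1}=\vartheta_i-\eta_i\Phi^*v_i.$$
The gradient of the objective at $p_i$ is $-\vartheta_{i+1}$, so optimality gives $p_i\in\partial\|\cdot\|_1(\vartheta_{i+1})$.

Set $p^{(b)}=p_{B-1}$. The whole reference run is determined at time $t_b$. For $j\notin I_b$, every $\vartheta_{i,j}$ has the sign of $\theta_j$ and size greater than $R\tau$. Thus each $p_i$ agrees with the frozen signs outside $I_b$.

**Lemma C.1.** *For every $w\in[-1,1]^N$ and $h\in L^2$,*
$$\mathcal L(p^{(b)})\le\mathcal L(w)+\frac{\|h\|^2}{\tau^2}+\frac{2\gamma}\tau\,\mathrm{gap}(\theta+\Phi^*h,w).$$

*Proof.* Consider the convex function $G(g)=\gamma\|\theta+\Phi^*g\|_1-\langle f,g\rangle$ on $L^2$. Let $g_0=0$ and $g_{i+1}=g_i-\eta_iv_i$, so that $v_i\in\partial G(g_{i+1})$. Monotonicity of $\partial G$ gives $\langle v_{i+1}-v_i,v_{i+1}\rangle\le0$. Hence $\|v_i\|$ is nonincreasing.

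Write $\pi_i=G(g_i)-G(h)$, $d_i=\|g_i-h\|^2$ and $S_i=\sum_{i'<i}\eta_{i'}$. Convexity gives
$$\pi_i-\pi_{i+1}\ge\eta_i\|v_i\|^2,\qquad d_i-d_{i+1}\ge2\eta_i\pi_{i+1}+\eta_i^2\|v_i\|^2.$$
So $2S_i\pi_i+d_i$ decreases by at least $(S_{i+1}^2-S_i^2)\|v_i\|^2$ at step $i$. Summing over the block,
$$\tau^2\|v_{B-1}\|^2+2\tau\pi_B+d_B\le\|h\|^2.$$
With $v=F_w-f$, we have $\pi_B\ge\langle v,g_B-h\rangle-\gamma\,\mathrm{gap}(\theta+\Phi^*h,w)$. Also $2\tau\langle v,g_B-h\rangle+d_B\ge-\tau^2\|v\|^2$. Substituting these two bounds and dividing by $\tau^2$ proves the lemma. ∎

### C.2 The Cost of One Block

**Lemma C.2.** *If $B_{b+1}\ge4$, then $\mathbb E_{t_b}\mathcal L(p^{(b+1)})\le\mathcal L(p^{(b)})+Ck_b/B_b$.*

*Proof.* Condition on the past at time $t_b$, and use the block's local indices for the true run as well. Let $k=k_b$, $n=n_b$ and $\nu^2=\sum_{i<B}\eta_i^2$. By (3), $\nu/\tau\lesssim B^{-1/2}$.

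Take an orthonormal basis $(\psi_l)$ of $V_k$, and let $\phi_j^\perp=\phi_j-\Pi_{V_k}\phi_j$. Split the noise into
$$\xi_i=\sum_l\big(e_i\psi_l(x_i)-\langle r_i,\psi_l\rangle\big)\psi_l,\qquad\zeta_{i,j}=e_i\phi_j^\perp(x_i)-\langle r_i,\phi_j^\perp\rangle.$$
Both are martingale differences. By (2), $\mathbb E\|\xi_i\|^2\le R^2k$ and $\mathbb E\zeta_{i,j}^2\le R^2Ak^{1-a}$. Starting from zero, define
$$h_{i+1}=h_i-\eta_i(r_i-v_i+\xi_i),\qquad Z_{i+1}=Z_i-\eta_i\zeta_i .$$
Then
$$\theta_i=\vartheta_i+\Phi^*h_i+Z_i,\qquad\mathbb EZ_{i,j}^2\lesssim k^{1-a}\nu^2.$$
By (4), it follows that
$$\frac\gamma\tau\sum_{j\in I_b}\mathbb E|Z_{i,j}|\lesssim\frac nN\cdot\frac{k^{(1-a)/2}}{\sqrt B}\le\frac kB.\tag{8}$$

**Bounding $h_B$.** Monotonicity of $\partial\|\cdot\|_1$ gives $\langle s_i-p_i,\theta_i-\vartheta_{i+1}\rangle\ge0$. Here $\theta_i-\vartheta_{i+1}=\Phi^*(h_i+\eta_iv_i)+Z_i$, and $s_i-p_i$ is supported on $I_b$. Multiplying by $\gamma$, we obtain
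$$\langle r_i-v_i,h_i\rangle\ge-2R^2\eta_i-2\gamma\sum_{j\in I_b}|Z_{i,j}|.$$
Expanding the square in the recursion for $h_i$ therefore gives
$$\mathbb E\|h_{i+1}\|^2\le\mathbb E\|h_i\|^2+(8+k)R^2\eta_i^2+4\gamma\eta_i\sum_{j\in I_b}\mathbb E|Z_{i,j}|.$$
Summing over $i$ and using (8) yields $\mathbb E\|h_B\|^2/\tau^2\lesssim k/B$.

**Bounding the gap.** Since $p^{(b)}\in\partial\|\cdot\|_1(\vartheta_B)$, coordinate $j$ contributes at most $2(|Z_{B,j}|-|\vartheta_{B,j}|)_+$ to $\mathrm{gap}(\vartheta_B+Z_B,p^{(b)})$. For $j\in I_b$ this is at most $2|Z_{B,j}|$. For $j\notin I_b$ it is at most $Z_{B,j}^2/(2R\tau)$, because $|\vartheta_{B,j}|>R\tau$. Hence
$$\frac\gamma\tau\,\mathbb E\,\mathrm{gap}(\vartheta_B+Z_B,p^{(b)})\lesssim\frac kB+\frac{\nu^2}{\tau^2}\lesssim\frac kB.$$

Finally, apply Lemma C.1 to block $b+1$ with $w=p^{(b)}$ and $h=-h_B$. Since $\tau_{b+1}\gtrsim\tau$ by (3), the two estimates prove the lemma. ∎

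## D Induction: Proof of Theorem 4.3

**Choice of the last block.** Let $Q\lesssim\ell^2$ be a multiple of $J$ with $N(1-c_1)^{Q/J}\le(ND)^{-3}$. For large $C_0$ we have $Q\le q/2$. Since $C_0q^2\varepsilon\le\lambda\le1$, we also have $N\ge q$ and $D\ge q^3$.

Let $b_*$ be the first $b\ge Q$ with $B_b\le N^2$. Over any $Q$ consecutive blocks, the number of remaining samples falls by a factor of at most two. Together with (3), this gives:

- $B_b\ge D/(4q)$ for $b\le Q$;
- $B_{b_*}\ge4$;
- $B_b\le3B_{b+Q}$ whenever $b+Q\le b_*$.

Each block uses at least a fraction $1/(2q)$ of the remaining samples, so $b_*\lesssim q\ell$.

**Good events.** Define
$$\bar n(B)=(2M)^{(a+1)/(a-1)}\big(1+(B/N^2)^{1/(a-1)}\big).$$
By the definition of $k_b$, the inequality $n_b\ge\bar n(B_b)$ implies $n_b\ge Mk_b$. Let $\Omega_b$ be the sure event for $b<Q$, and let $\Omega_b=\{n_b\le\bar n(B_{b-Q})\}$ for $Q\le b\le b_*$. We claim that on $\Omega_b$,
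$$\frac{k_b}{B_b}\lesssim\begin{cases}q\varepsilon,&b<Q,\\N^{-a},&Q\le b<b_*.\end{cases}\tag{9}$$

We always have $k_b/B_b\le2B_b^{-a/(a+1)}$. This proves the first case, and also the second when $B_b\ge N^{a+1}$. In the remaining case, $B_b=N^2\hat n^{a-1}$ with $1\le\hat n\le N$. On $\Omega_b$ we have $n_b\lesssim\hat n$, and hence $k_b\lesssim\hat n$. Thus $k_b/B_b\lesssim\hat n^{2-a}/N^2\le N^{-a}$, where the last step uses $a\le2$.

**Induction for the active set.** Suppose $b+Q\le b_*$. On $\Omega_b$, every $b'\in[b,b+Q]$ satisfies
$$C_1\ell k_{b'}/B_{b'}\le3C_1\ell k_b/B_b\le C\ell q\varepsilon\le\lambda$$
for large $C_0$. So Lemma B.1 applies at each $b'\le b+Q-J$ in this range for which $n_{b'}>\bar n(B_b)$. Since the active sets are nested, the variables
$$X_i=n_{b+iJ}\,\mathbf 1\{n_{b+iJ}>\bar n(B_b)\}\,\mathbf 1_{\Omega_b}$$
satisfy $\mathbb EX_{i+1}\le(1-c_1)\mathbb EX_i$ for $i<Q/J$. Hence $\Pr[\Omega_b\setminus\Omega_{b+Q}]\le(ND)^{-3}$. There are at most $D$ blocks, so all the events $\Omega_b$ hold except with probability $N^{-3}D^{-2}$.

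On the exceptional event we use $k_b/B_b\le1$ and $n_b\le N$. With (9) and $B_{b_*-Q}\le3N^2$, we obtain
$$\sum_{b<b_*}\frac{\mathbb Ek_b}{B_b}\lesssim Qq\varepsilon+q\ell N^{-a}+N^{-3}\lesssim q^2\varepsilon,\qquad\mathbb En_{b_*}^2\lesssim1.\tag{10}$$

**Induction for the loss.** Apply Lemma C.1 to block $0$, with $h=0$ and a minimizer $w$ of $\mathcal L$ on the cube. Since $\tau_0\gtrsim\eta D/q$,
$$\mathcal L(p^{(0)})\le\mathcal L_*+4\kappa\|\theta_0\|_\infty/\tau_0\le\mathcal L_*+Cq\varepsilon.$$
Lemma C.2 and (10) then give $\mathbb E\mathcal L(p^{(b_*)})\le\mathcal L_*+Cq^2\varepsilon$.

The vectors $s_D$ and $p^{(b_*)}$ agree outside $I_{b_*}$, so $\|F_{s_D}-F_{p^{(b_*)}}\|\le2\gamma n_{b_*}$. By Minkowski's inequality and (10),
$$\sqrt{\mathbb E\mathcal L(s_D)}\le\sqrt{\mathcal L_*+Cq^2\varepsilon}+C/N.$$
Since $1/N\le\sqrt\varepsilon$, the theorem follows. ∎

## E Random Neurons

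### E.1 Proof of Theorem 5.2, Part 1

By Theorem 4.3 it suffices to bound $\mathcal L_*$. For $\|h\|\le1$, put $\tilde h(v)=\langle h,\phi_v\rangle$, and let $\mu_N$ be the empirical measure of the neurons. Duality for the distance to a convex set gives, for every $f\in\mathcal F$,
$$\sqrt{\mathcal L_*}=\sup_{\|h\|\le1}\big(\langle h,f\rangle-4\mu_N|\tilde h|\big)\le\tfrac12\sup_{\|h\|\le1}\big(\mu|\tilde h|-8\mu_N|\tilde h|\big).\tag{11}$$

Generate the $N$ neurons as a uniformly random subset of $N^4$ independent neurons, whose empirical measure we call $\mu'$. Symmetrization and contraction give $\mathbb E\sup_h(\mu|\tilde h|-\mu'|\tilde h|)\le2/N^2$. This supremum is therefore at most $2/N$ with probability at least $1-1/N$. Condition on the larger sample.

Let $u_0$ be the power of two in $(N^{-a/2}/2,\,N^{-a/2}]$, and let $u$ range over the powers of two in $[u_0,1]$. We cover the functions $\tilde h$ in the maximum norm on the larger sample. Split $h$ along $V_k$ and $V_k^\perp$, where $k=\lceil u^{-2/a}\rceil$.

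The first component has a $u/8$-net of size $(24/u)^k$. For the second we use the dual Sudakov inequality [PT86]. It states that a Euclidean unit ball has a $\delta$-net in a seminorm $|\cdot|$ of logarithmic size $O((\mathbb E|g|/\delta)^2)$, where $g$ is standard Gaussian. Here (A2) gives $(\mathbb E|g|)^2\lesssim k^{1-a}\log N$. Combining the two components yields a $u/4$-net of logarithmic size $O(u^{-2/a}\log N)$.

For a fixed set $E$ of neurons, the Chernoff bound for sampling without replacement gives $\mu'(E)\le2\mu_N(E)+8z/N$ with probability at least $1-e^{-z}$. Apply it to the sets $\{|g|>3u/4\}$ for all net points $g$. With probability at least $1-1/N$, for all $h$ and $u$,
$$\mu'\{|\tilde h|>u\}\le2\mu_N\{|\tilde h|>u/2\}+Cu^{-2/a}\frac{\log N}N.$$

Every $z\in[0,1]$ satisfies $z\le u_0+\sum_uu\mathbf 1\{z>u\}$ and $\sum_uu\mathbf 1\{z>u/2\}\le4z$. Therefore
$$\mu'|\tilde h|-8\mu_N|\tilde h|\le u_0+C\frac{\log N}N\sum_uu^{1-2/a}\lesssim N^{-a/2}\log^2N.$$
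Substituting into (11) completes the proof. ∎

### E.2 Proof of Theorem 5.2, Part 2

Let $\Lambda_k$ be the eigenvalues of $\int\phi_v\otimes\phi_v\,d\mu$. Condition (A2) gives $\sum_{i>k}\Lambda_i\le Ak^{1-a}$, so $\Lambda_k\asymp k^{-a}$.

Fix $n$ and a subspace $E$ of dimension at most $n$. Let $U$ be the intersection of $(V_n+E)^\perp$ with the span of eigenvectors $n+1,\dots,4n$. Then $n\le\dim U\le3n$, and
$$\sup_v\|\Pi_U\phi_v\|^2\le An^{1-a},\qquad\int\|\Pi_U\phi_v\|^2d\mu\ge n\Lambda_{4n}\gtrsim n^{1-a}.$$
Hence $\int\|\Pi_U\phi_v\|\,d\mu\gtrsim n^{(1-a)/2}$. For a standard Gaussian $g$ in $U$,
$$\mathbb E\sup_{f\in\mathcal F}\langle g,f\rangle=\tfrac12\int\mathbb E|\langle g,\phi_v\rangle|\,d\mu\gtrsim n^{(1-a)/2}.\tag{12}$$

**Subspaces.** Since $\mathbb E\|g\|\le\sqrt{3n}$, some $f\in\mathcal F$ has $\mathrm{dist}(f,E)\ge\|\Pi_Uf\|\gtrsim n^{-a/2}$. Take $n=N$.

**Finite precision.** The set $\Pi_U\mathcal F$ has radius at most $\sqrt{\Lambda_n}$. If a maximal $\delta$-separated subset of it has $P$ points, then the left side of (12) is at most $\sqrt{2\Lambda_n\log P}+\delta\sqrt{3n}$. Choosing $\delta$ to be a small multiple of $n^{-a/2}$ forces $\log P\gtrsim n$.

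Thus $\mathcal F$ contains at least $e^{c_2n}$ points at mutual distance $\gtrsim n^{-a/2}$, for a constant $c_2>0$. Take $n\asymp\mathsf bN$ with $e^{c_2n}>2^{\mathsf bN}$. Two of these points share a nearest available output, so one of them is at distance $\gtrsim(\mathsf bN)^{-a/2}$ from every output.

**Data.** The class $\mathcal F$ lies in an ellipsoid with semiaxes $\sqrt{\Lambda_k}\lesssim k^{-a/2}$. The logarithm of its covering number at radius $\delta$ is $O(\delta^{-2/a})$ [KT59]. So some ball of radius $Cn^{-a/2}$ contains at least $e^{c_2n/2}$ of the packing points.

Since $|f|\le1/2$ on $\mathcal F$, the laws of the $D$ samples under any two of these points have Kullback–Leibler divergence $O(Dn^{-a})$. Take $n$ to be a large multiple of $D^{1/(a+1)}$. Fano's inequality then gives risk $\gtrsim D^{-a/(a+1)}$. The maximum of the parameter bound and the data bound is at least half their sum. ∎

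### E.3 Proof of Corollary 5.3

The eigenfunctions are spherical harmonics. Degree $j$ has multiplicity $\asymp j^{d-1}$. Its eigenvalue is $\asymp j^{-(d+3)}$ for even $j\ge2$ and zero for odd $j\ge3$ [Bac17a]. Thus $\Lambda_k\asymp k^{-1-3/d}$. By rotation invariance, all neurons are equally far from the space of harmonics up to a given degree, which gives (A2).

It remains to bound $\lambda$. With $t=\langle v,v'\rangle$, the inner product $\langle\phi_v,\phi_{v'}\rangle$ is a positive multiple of
$$\sqrt{1-t^2}+t(\pi-\arccos t)=\sum_pc_pt^p.$$
Here $c_0,c_1>0$ and the second derivative is $(1-t^2)^{-1/2}$. So all $c_p\ge0$, and $c_p\asymp p^{-5/2}$ for even $p\ge2$.

Put $\delta=(N^2\log N)^{-1/d}$. With probability $1-O(N^2\delta^d)=1-o(1)$, all distinct pairs satisfy $|\langle v_i,v_j\rangle|\le1-\delta^2$. Each matrix $(\langle v_i,v_j\rangle^p)_{i,j}$ is positive semidefinite. For $p\ge\delta^{-2}\log(2N)$, diagonal dominance shows that its least eigenvalue is at least $1/2$. Summing over these $p$ gives $\lambda=\widetilde\Omega(N^{-6/d})$.

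Both $a$ and $\frac{12}d\cdot\frac a{a+1}$ exceed $6/d$. Hence $\lambda\ge C_0q^2\varepsilon$ for large $N$, and both parts of Theorem 5.2 apply. ∎

## F Constant Learning Rates: Proof of Proposition 6.1

Let $x^0,\dots,x^N$ and $y$ be independent uniform signs. Take $\kappa=1$ and $\phi_j=(x^0+\delta x^j)/2$, where $\delta^2=4C_0q^2\varepsilon=\widetilde O(N^{-a})$. Then $\mathcal L_*=0$ and $\lambda\ge\delta^2/4$. For large $N$, Assumption 3.1 holds with $A=Y=\sigma=1$: use $V_k=\mathrm{span}(x^0)$ for $k<N$, and the span of all features otherwise. So Theorem 4.3 applies.

Now use a constant learning rate. Since $\theta_0=0$, its value does not affect the signs, and we set it to $2$. Write $\theta_{t,j}=g_t+u_{t,j}$, where
$$g_{t+1}=g_t-e_tx_t^0,\qquad u_{t+1,j}=u_{t,j}-\delta e_tx_t^j.$$
Let $m_t=N^{-1}\sum_js_{t,j}$, so that $\mathcal L(s_t)\ge m_t^2/4$. The drift of $g_t$ is $-m_t/2$, and the drift of $u_{t,j}$ has size $\delta^2/(2N)$.

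By Azuma's inequality, two bounds hold with probability at least $1-D^{-2}$:

- all $|u_{t,j}|\le U$, where $U=\delta^2D/N+C\delta\sqrt{D\ell}=\widetilde O(\sqrt N)$;
- the martingale part of $g$ changes by at most $C\sqrt{i\ell}$ over every interval of length $i$.

On this event, the drift of $g_t$ is $-\mathrm{sign}(g_t)/2$ whenever $|g_t|>U$. Hence $|g_t|\le U+C\ell$ throughout. Off the event, $|g_t|\le2D$. So $\mathbb Eg_t^2=\widetilde O(N)$ for all $t\le D$.

Since $\mathbb Ee_t^2\ge1$, we have $\mathbb Eg_{t+1}^2-\mathbb Eg_t^2\ge1-\mathbb E[g_tm_t]$. The average of $\mathbb E[g_tm_t]$ over $D/2\le t<D$ is therefore at least $1-\widetilde O(N/D)\ge1/2$. By Cauchy–Schwarz, the average of $\mathbb Em_t^2$ is $\widetilde\Omega(1/N)$. ∎
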